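# The Limit of Compact Formulations for Network Dynamic Pricing with Cross-Price Effects

Claude

*Autonomous unpublished manuscript*

Ke, Zhang, and Zheng (2019) reduce the affine approximate linear program (ALP) for network dynamic pricing to a compact second order cone program (SOCP) when demand is linear and independent. They leave open the case with cross-price effects. We determine how far their reduction extends. Let $c$ be the smallest capacity, and let $\kappa$ bound the condition number of the revenue Hessians after diagonal scaling. Under a regularity condition on prices, which holds for substitutes, we give a compact SOCP that approximates the affine bound within the factor

$$1+\frac1c\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

This factor is optimal for every $c$ and every $\kappa>1$. Among SOCPs in which the price level of each market enters only the objective, any smaller factor requires size exponential in a power of the instance size. The lower bound needs no complexity assumption. It uses substitutes with time-varying demand, on a one-hub network when $\kappa\le2$. When itineraries may be long, a recent hardness theorem for vertex cover implies that any smaller factor is also NP-hard to attain.

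*Key words:* network revenue management, dynamic pricing, approximate linear programs, second order cone programs, extended formulations

## 1. Introduction

In network dynamic pricing, a firm adjusts the prices of products that draw on shared resources (Gallego and van Ryzin 1997). The state space grows exponentially with the number of resources, so the optimal revenue $v^*$ is usually studied through upper bounds. Adelman (2007) restricts the value function to be affine in the linear programming form of the dynamic program. We write $z^A$ for the value of the resulting approximate linear program (ALP). This program is still exponentially large, but for capacity control with independent demand it has a compact equivalent (Tong and Topaloglu 2013, Vossen and Zhang 2015).

Ke et al. (2019) carry this theory over to pricing and prove two results for linear independent demand. First, $z^A$ is the value of a compact second order cone program (SOCP). Second, the deterministic bound is at most $(1+1/c)z^A$, where $c$ is the smallest capacity. They name general linear demand as the next case to settle and report that they could not find a reduction for it.

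We show that their two results are the endpoints of one sharp trade-off. We measure the strength of cross-price effects by a condition number $\kappa\ge1$ and define

$$\eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho^*(c,\kappa)=1+\frac{\eta}{c}.$$

Proposition 1 adds concave terms to the objective of their SOCP. Under a regularity condition on admissible prices, the new value lies between $z^A$ and $\rho^*z^A$. The factor is 1 at $\kappa=1$ and tends to $1+1/c$ as $\kappa\to\infty$.

Our main result, Proposition 2, shows that no SOCP formulation of polynomial size has a smaller factor. The only structural requirement is that the price level of each market enter through the objective alone, as it does in the SOCP of Ke et al. In this sense an exact compact reduction is impossible, even for arbitrarily weak substitution on one-hub networks of the form used in their experiments.

Proposition 3 extends the threshold to all polynomial-time algorithms on networks with long itineraries, unless P = NP. It uses the vertex cover gap that Khot and Regev (2008) prove under the Unique Games Conjecture and that a recent preprint (OpenAI 2026) proves without it. Both lower bounds use time-varying demand. They apply to every upper bound on $v^*$, so they also cover ALPs with richer basis functions.

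The closest work in revenue management concerns customer choice at fixed prices. Kunnumkal and Talluri (2016) establish the factor $1+1/c$ in that setting. Kunnumkal and Talluri (2019) prove that the affine ALP is NP-hard to solve under the multinomial logit model, and they give compact programs whose values lie between the affine and deterministic bounds. For pricing with cross-price effects, we are not aware of a published size lower bound or sharp approximation threshold.

Our SOCP extracts a diagonal from a quadratic form and replaces it by its perspective. This device is standard in mixed-integer optimization (Frangioni and Gentile 2006), and Wei (2012) bounds the quality of a diagonal relaxation for a cardinality problem in terms of eigenvalues. The last step of our rounding argument is the scaling behind the factor $1+1/c$ in the papers above.

Our notion of a formulation follows Yannakakis (1991) and Braun et al. (2015). Proposition 2 rests on the linear programming lower bound for Max-Cut of Kothari et al. (2017), which builds on Charikar et al. (2009) and Chan et al. (2016). The reduction is non-affine, in the spirit of Braun et al. (2018). To pass from cones to polytopes, we combine polyhedral approximation (Ben-Tal and Nemirovski 2001) with a rescaling related to that of Briët et al. (2015).

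Section 2 states the model, and Section 3 gives the compact SOCP. Section 4 constructs the instances used in both lower bounds. Sections 5 and 6 prove the bounds on size and on computation. Section 7 concludes. Two supporting proofs appear in the Appendix.

## 2. Problem Formulation

Section 2.1 introduces the demand model, Section 2.2 restates the affine ALP, and Section 2.3 defines formulations.

### 2.1 General Linear Demand

There are $m$ resources with integer capacities $c_i\ge1$, $n$ products, and $T$ periods. Let $c=\min_i c_i$. The consumption matrix is $A=(a_{ij})\in\{0,1\}^{m\times n}$, with rows $A_i$. The *bundle* of a product is the set of resources it uses.

In each period, a nonempty set of products is on sale. These products are partitioned into *markets*, with no cross-price effects between markets. One market per period gives the general linear model, and singleton markets give independent demand. Let $\mathcal G$ be the set of all markets, where markets in different periods are distinct.

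In market $g$, prices $r$ generate purchase probabilities $\lambda=\alpha_g-B_gr$, where $B_g+B_g^\top$ is positive definite. The expected revenue is

$$R_g(\lambda)=b_g^\top\lambda-\lambda^\top Q_g\lambda,\qquad b_g=B_g^{-1}\alpha_g,\quad Q_g=\tfrac12\big(B_g^{-1}+B_g^{-\top}\big)\succ0 .$$

The firm chooses $\lambda$ from a compact set $\Lambda_g$ of admissible nonnegative vectors. Admissible demands sum to at most one in each period, and at most one sale occurs. A product whose bundle is unavailable must be priced so that its demand is zero. The optimal expected revenue is $v^*$.

Throughout, we assume that the admissible sets exclude no efficient choice.

**Assumption 1.** *For every $g$ and every $\lambda\ge0$, some $\lambda'\in\Lambda_g$ satisfies $\lambda'\le\lambda$ and $R_g(\lambda')\ge R_g(\lambda)$.*

The assumption holds whenever $\Lambda_g$ contains all $\lambda\ge0$ with $R_g(\lambda)\ge0$. Appendix A shows that it also holds for *substitute instances*, which we define by three properties:

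- Each $B_g$ is symmetric, with nonpositive off-diagonal entries and positive row sums.
- The intercepts are nonnegative and sum to at most one in each period.
- $\Lambda_g$ consists of all nonnegative demand vectors generated by nonnegative prices.

An instance has *condition number at most $\kappa$* if there are positive diagonal matrices $D_g$ with

$$D_g\preceq Q_g\preceq\kappa D_g,\qquad\forall g. \tag{1}$$

Independent demand has $\kappa=1$. If each $B_g$ is symmetric and the absolute cross-price effects in each row sum to at most $\vartheta<1$ times the own-price effect, then diagonal dominance gives (1) with $\kappa=(1+\vartheta)/(1-\vartheta)$.

### 2.2 The Affine Approximation

We use the dual form of the affine ALP, which is program $(\mathbf D)^A$ in Ke et al. (2019). For each period it chooses a finitely supported random pair $(x_t,\lambda_t)$. Here $x_t$ is an integer state with $0\le x_{t,i}\le c_i$, and $\lambda_t$ is a demand vector feasible in that state. Let $\lambda_g$ denote the subvector for market $g$. The program is

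$$(\mathbf D)\qquad z^A=\sup\ \sum_g\mathbb E R_g(\lambda_g)\quad\text{s.t.}\quad \mathbb E x_{t,i}=c_i-\sum_{t'<t}A_i\mathbb E\lambda_{t'},\quad\forall t,i .$$

The state-action distributions of an optimal policy are feasible, so $v^*\le z^A$. The states can be eliminated as follows.

**Lemma 1.** *The value $z^A$ is the supremum of $\sum_g\mathbb ER_g(\lambda_g)$ over finitely supported random vectors $\lambda_t\ge0$ that vanish on products not on sale and satisfy*

$$\sum_{t'<t}A_i\mathbb E\lambda_{t'}+\Pr(A_i\lambda_t>0)\le c_i,\qquad\forall t,i. \tag{2}$$

*Proof.* A solution of $(\mathbf D)$ satisfies (2), because $A_i\lambda_t>0$ implies $x_{t,i}\ge1$.

Conversely, take a solution of (2). By Assumption 1, we can make every outcome admissible without violating (2) or losing revenue. The mean of $x_{t,i}$ required in $(\mathbf D)$ then lies between $\Pr(A_i\lambda_t>0)$ and $c_i$. We attain it by using an independent coin to set $x_{t,i}$ to either $\mathbf 1[A_i\lambda_t>0]$ or $c_i$. In both cases $\lambda_t$ is feasible in state $x_t$. ∎

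### 2.3 Formulations and Their Accuracy

Any single number is the value of a trivial program, so a statement about size must concern a family of objectives. We vary only the price levels. For $w\in\mathbb R_+^{\mathcal G}$, let $v^*(w)$ and $z^A(w)$ be the values obtained when each $R_g$ is replaced by $w_gR_g$. For $w_g>0$, this amounts to replacing $B_g$ by $B_g/w_g$, which preserves the condition number. Lemma 1 holds for every $w$, with the same proof.

**Definition 1.** A *formulation* of an instance consists of a set $F$, described by linear inequalities and second order cone constraints, and affine functions $\ell_g$ for $g\in\mathcal G$. Its *size* is the number of variables and linear inequalities plus the total dimension of the cones. Its value is $U(w)=\sup_{u\in F}\sum_g w_g\ell_g(u)$. It has *accuracy $\rho$* if

$$v^*(w)\le U(w)\le\rho\,z^A(w),\qquad\forall w\ge0 .$$

The set $F$ and the functions $\ell_g$ may depend on the instance in any way, and they need not be efficiently computable. For independent demand, the SOCP of Ke et al. is a formulation with accuracy 1.

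The deterministic program maximizes $\sum_gR_g(\lambda_g)$ subject to $\lambda\ge0$ and $\sum_tA_i\lambda_t\le c_i$. It is a formulation with accuracy $1+1/c$. Indeed, it bounds $v^*$ by Jensen's inequality, and using its solution with probability $c/(c+1)$, and zero otherwise, satisfies (2).

## 3. A Compact Formulation for General Linear Demand

In the following program, $\delta_g$ and $s_g$ are the subvectors for market $g$, and $j$ ranges over the products on sale in period $t$.

$$
\begin{aligned}
(\mathbf S)\qquad z^S(w)=\sup_{\delta,s,z,y,e}\quad&\sum_g w_g\big(b_g^\top\delta_g-\mathbf 1^\top D_gs_g-e_g\big)\\
\text{s.t.}\quad& e_g\ge\delta_g^\top(Q_g-D_g)\delta_g,&&\forall g,\\
&\delta_{t,j}^2\le s_{t,j}z_{t,j},&&\forall t,j,\\
&y_{1,i}=c_i,\quad y_{t+1,i}=y_{t,i}-A_i\delta_t,&&\forall t<T,\ i,\\
&a_{ij}z_{t,j}\le y_{t,i},&&\forall t,i,j,\\
&0\le z\le1,\quad \delta,s\ge0 .
\end{aligned}
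$$

This is a formulation of size $O(mnT)$, with $\ell_g$ equal to the expression in parentheses. When $Q_g=D_g$, it is the program $(\mathbf{D2})^{A,R}$ of Ke et al.

Both the upper and the lower bounds involve the function

$$\varphi(z)=\frac{\kappa z}{1+(\kappa-1)z},\qquad z\ge0 .$$

It is increasing, concave, and $\kappa$-Lipschitz, with $\varphi(0)=0$ and $\varphi(1)=1$. Direct calculation gives

$$\frac1z-1=\kappa\Big(\frac1{\varphi(z)}-1\Big)\quad(z>0),\qquad\qquad\max_{0\le z\le1}\{\varphi(z)-z\}=\eta, \tag{3}$$

where the maximum is attained at $z=1/(\sqrt\kappa+1)$.

**Proposition 1.** *Under Assumption 1 and (1), we have $z^A(w)\le z^S(w)\le\rho^*(c,\kappa)\,z^A(w)$ for all $w\ge0$.*

*Proof.* Given a solution of (2), set

$$\delta_{t,j}=\mathbb E\lambda_{t,j},\quad s_{t,j}=\mathbb E\lambda_{t,j}^2,\quad z_{t,j}=\Pr(\lambda_{t,j}>0),\quad e_g=\mathbb E\,\lambda_g^\top(Q_g-D_g)\lambda_g .$$

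Define $y$ by its recursion. This point is feasible for $(\mathbf S)$ by Jensen's inequality, the Cauchy–Schwarz inequality, and (2). It has $\ell_g=\mathbb ER_g(\lambda_g)$, which proves the first inequality.

Now take a feasible point of $(\mathbf S)$. We offer each product more often than $z$ prescribes, so as to lower the variance of its demand. Let $\zeta$ be uniform on $[0,1]$, and set

$$\lambda_{t,j}=\frac{\delta_{t,j}}{\varphi(z_{t,j})}\,\mathbf 1[\zeta\le\varphi(z_{t,j})].$$

If $z_{t,j}=0$, then $\delta_{t,j}=0$, and we set $\lambda_{t,j}=0$. Thus $\mathbb E\lambda_t=\delta_t$. For $z_{t,j}>0$, (3) gives

$$\kappa\operatorname{Var}\lambda_{t,j}=\delta_{t,j}^2\big(1/z_{t,j}-1\big)\le s_{t,j}-\delta_{t,j}^2 .$$

The inequality between the outer terms also holds when $z_{t,j}=0$. By (1),

$$\mathbb ER_g(\lambda_g)=R_g(\delta_g)-\mathbb E(\lambda_g-\delta_g)^\top Q_g(\lambda_g-\delta_g)\ \ge\ R_g(\delta_g)-\mathbf 1^\top D_gs_g+\delta_g^\top D_g\delta_g\ \ge\ \ell_g .$$

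All products use the same $\zeta$, so

$$\Pr(A_i\lambda_t>0)\le\max_j\varphi(a_{ij}z_{t,j})\le y_{t,i}+\eta .$$

Hence the left side of (2) is at most $c_i+\eta$. Multiply every $\lambda_t$ by an independent Bernoulli variable with mean $c/(c+\eta)$. This scales both the revenue and the left side of (2) by $c/(c+\eta)$, after which (2) holds. Lemma 1 gives the second inequality. ∎

For example, suppose symmetric cross-price effects sum to at most a third of the own-price effect. Then $\kappa=2$ and $\eta=3-2\sqrt2$. With $c=10$, the value of $(\mathbf S)$ is within 1.72% of $z^A$, whereas the guarantee for the deterministic bound is 10%.

## 4. Reserve Instances

This section constructs instances in which the essential decision is which resources keep their last unit for the final period.

Fix $c\ge1$, $\kappa>1$, and $\varepsilon\in(0,1)$. Take a set $M$ of resources, each with capacity $c$, and a collection $\mathcal H$ of *final markets*. Each final market has $q$ products with prescribed bundles. The horizon has two phases.

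In the early phase, each resource $i$ has $K$ periods of its own. In these periods the only product on sale has bundle $\{i\}$ and demand $1-r$. We choose $K=K(c,\varepsilon)$ so that a binomial variable with parameters $(K,\varepsilon/2)$ is at least $c$ with probability at least $1-\varepsilon/2$.

In the single final period, all markets in $\mathcal H$ are open. Let $\xi=1/(2|\mathcal H|)$. Each market has the symmetric demand system of Shubik and Levitan (1980):

$$\alpha_g=\frac{2\xi}{q}\mathbf 1,\qquad B_g=\frac{\xi^2}{q}\Big(\kappa I-\frac{\kappa-1}{q}\mathbf 1\mathbf 1^\top\Big).$$

The row sums of $B_g$ equal $\xi^2/q$, and its eigenvalues are $\xi^2/q$ and $\kappa\xi^2/q$. We therefore have a substitute instance with condition number at most $\kappa$.

For $S\subseteq M$, let $h_g(S)$ be the fraction of products in $g$ whose bundles lie in $S$. Given probability vectors $\mu$ on $M$ and $\nu$ on $\mathcal H$, let $w(\mu,\nu)$ assign level $\mu_i$ to each early market of resource $i$ and level $\nu_g$ to final market $g$. Define

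$$\Gamma(\mu,\nu)=\max_{S\subseteq M}\Big\{\sum_{g\in\mathcal H}\nu_g\,\varphi(h_g(S))-\mu(S)\Big\}.$$

**Lemma 2.** *(i) For each $S\subseteq M$, there is a policy with nonnegative revenue in every market that, at unit price levels, earns at least $(1-\varepsilon)(c-\mathbf 1[i\in S])$ in the early periods of each resource $i$ and $\varphi(h_g(S))$ in each final market $g$.*

*(ii) For $w=w(\mu,\nu)$ and $\Gamma=\Gamma(\mu,\nu)$,*

$$(1-\varepsilon)(c+\Gamma)\le v^*(w)\le z^A(w)\le c+\Gamma .$$

*Proof.* In a final market, inverting $B_g$ gives

$$R_g(\xi u)=2\,\mathbf 1^\top u-\frac q\kappa\|u\|^2-\Big(1-\frac1\kappa\Big)(\mathbf 1^\top u)^2 .$$

Suppose $u$ is supported on a given set of $hq>0$ products, and put $a=\mathbf 1^\top u$. Then $q\|u\|^2\ge a^2/h$, so

$$R_g(\xi u)\le2a-a^2/\varphi(h)\le\varphi(h).$$

Equality holds when $u$ is constant on that set and $a=\varphi(h)$. By Assumption 1, an admissible vector supported on the set also earns $\varphi(h)$.

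For (i), charge $1-\varepsilon/2$ in the periods of resource $i$ until $c-\mathbf 1[i\in S]$ units are sold, and then stop selling. The target is reached with probability at least $1-\varepsilon/2$, which gives the stated early revenue. Every resource in $S$ retains a unit, so market $g$ can earn $\varphi(h_g(S))$. This proves (i) and the first inequality in (ii).

For the last inequality, take a solution of (2) and consider the random set $S=\{i:A_i\lambda_T>0\}$. Early prices are at most 1. By (2) at $t=T$, the early periods of resource $i$ thus earn at most $c-\Pr(i\in S)$. Final market $g$ earns at most $\mathbb E\varphi(h_g(S))$. The weighted total is at most $c+\Gamma$. ∎

## 5. A Matching Lower Bound on Size

This section proves our main result.

**Proposition 2.** *Fix an integer $c\ge1$ and reals $\kappa>1$ and $1\le\rho<\rho^*(c,\kappa)$. There are $\beta>0$ and arbitrarily large substitute instances for which every formulation with accuracy $\rho$ has size at least $2^{(mnT)^\beta}$. In these instances all capacities equal $c$, the condition number is at most $\kappa$, and each product uses at most $\lceil\kappa\rceil$ resources. If $\kappa\le2$, they are hub-and-spoke networks with one hub.*

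Section 5.1 collects two tools, and Section 5.2 encodes graphs in price levels. Section 5.3 converts a small accurate formulation into a small linear program for Max-Cut.

### 5.1 Two Tools

We consider loopless graphs on a vertex set $V$ of size $N$, with at least one edge and with parallel edges allowed. For $\chi\in\{\pm1\}^V$, let $\operatorname{cut}_G(\chi)$ be the fraction of edges whose endpoints have opposite signs. Let $\operatorname{opt}(G)=\max_\chi\operatorname{cut}_G(\chi)$, which is at least $1/2$.

A *linear relaxation of Max-Cut* consists of a polytope, a point of the polytope for each $\chi$, and a linear objective for each $G$. The objective for $G$ must take the value $\operatorname{cut}_G(\chi)$ at the point for $\chi$. The *gap* is the supremum over $G$ of the relaxed optimum divided by $\operatorname{opt}(G)$.

**Fact 1** (Kothari et al. 2017, Corollary 1.3). *For every $a<2$ there is $\beta_0>0$ such that, for infinitely many $N$, every linear relaxation of Max-Cut with gap at most $a$ has at least $2^{N^{\beta_0}}$ inequalities.*

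The second tool replaces a formulation by a polytope. It requires neither a bound on the coefficients nor a constraint qualification. The proof is in Appendix B.

**Lemma 3.** *Consider a formulation of size $Z$ with $U(w)\ge v^*(w)$ for all $w\ge0$. Fix $\varepsilon\in(0,1)$ and a nonempty finite set of policies with nonnegative expected revenue in every market. There are a polytope $P$ with $O(Z^{3/2}\varepsilon^{-1/2})$ inequalities and affine functions $\ell'_g$ with the following properties.*

*(i) For each of the policies, some $u\in P$ has $\ell'_g(u)$ at least the policy's expected revenue in market $g$, for all $g$.*

*(ii) $\sum_gw_g\ell'_g(u)\le(1+\varepsilon)(U(w)+\varepsilon)$ for all $u\in P$ and $w\in[0,1]^{\mathcal G}$.*

### 5.2 Encoding Graphs in Price Levels

Let $k=\lceil\kappa\rceil$. Fix positive integers $d$ and $L$, and put $q=2^d$ and $\Omega=V^d\times\{\pm1\}^d$.

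The resource set is $M=\{1,\dots,k\}\times\Omega$. For each $(\omega^1,\dots,\omega^k)\in\Omega^k$, there is a final product with bundle $\{(l,\omega^l):1\le l\le k\}$. A vector $\sigma\in\{\pm1\}^d$ acts on this product by multiplying the sign part of every $\omega^l$ by $\sigma$. Each orbit has $q$ products, and the orbits are the final markets. Section 4 now defines an instance that depends on $V$ but not on any graph.

When $k=2$, regard $\Omega$ as the set of spokes, $(1,\omega)$ as the flight from $\omega$ to the hub, and $(2,\omega)$ as the flight back. The early products are the local itineraries, and the final products are the connecting itineraries.

A graph $G$ determines price levels as follows. Let $\pi$ be the distribution on $V$ proportional to degree. Isolated vertices have no mass and play no role. A *step* from a signed vertex stays in place with probability $1/2$. Otherwise it crosses a uniformly chosen incident edge and flips the sign. A *run* on $\Omega$ performs $L$ steps independently in each of the $d$ coordinates. Runs preserve the product of $\pi^d$ and the uniform distribution on signs.

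Let $\mu$ be this product distribution together with a uniform index $l$. To sample from $\nu$, draw $v\sim\pi^d$, make $k$ independent runs from $(v,\mathbf 1)$, and take the orbit of the tuple of endpoints.

If $G$ has no large cut, reserving units gains almost nothing.

**Lemma 4.** *If $\operatorname{opt}(G)\le1/2+\gamma$, then $\Gamma(\mu,\nu)\le\kappa k\sqrt{q\,(2^{-L}+2\gamma)}$.*

*Proof.* Fix $S\subseteq M$, and let $f(\omega)$ be the fraction of indices $l$ with $(l,\omega)\in S$. Let $H(v,\sigma)$ be the expected value of $f$ at the end of a run from $(v,\sigma)$, and let $\bar H(v)=\mathbb E_\sigma H(v,\sigma)$. Stationarity gives $\mathbb E\bar H=\mu(S)$. All norms below are $L^2$ norms for the stationary distributions.

Multiplying a run from $(v,\mathbf 1)$ by $\sigma$ produces a run from $(v,\sigma)$. The $k$ runs are independent, so the arithmetic–geometric mean inequality gives

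$$\mathbb E[h_g(S)\mid v]\le\mathbb E_\sigma H(v,\sigma)^k\le\bar H(v)^k+k\,\mathbb E_\sigma|H(v,\sigma)-\bar H(v)| .$$

The weighted form of the same inequality gives $\kappa\tau^{\kappa-1}\le1+(\kappa-1)\tau^\kappa$. Hence $\varphi(\tau^k)\le\varphi(\tau^\kappa)\le\tau$ for $\tau\in[0,1]$. Since $\varphi$ is concave, increasing, and $\kappa$-Lipschitz,

$$\sum_g\nu_g\varphi(h_g(S))\le\mu(S)+\kappa k\,\|H-\bar H\| . \tag{4}$$

It remains to bound the last norm. Let $W$ be the random walk operator of $G$, and put $W_\pm=(I\pm W)/2$. These operators are self-adjoint and satisfy $0\preceq W_\pm\preceq I$. They also map $[-1,1]^V$ into itself.

The form $\langle\psi,W\psi\rangle$ is the average of $\psi(a)\psi(b)$ over edges $ab$. It is multilinear, so its minimum on $[-1,1]^V$ is $1-2\operatorname{opt}(G)\ge-2\gamma$. For $\psi\in[-1,1]^V$, it follows that

$$\|W_-\psi\|^2\le\langle\psi,W_-\psi\rangle\le\tfrac12\|\psi\|^2+\gamma .$$

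Iterating gives

$$\|W_-^L\psi\|^2\le2^{-L}+2\gamma. \tag{5}$$

Expand $f(v,\sigma)=\sum_Jf_J(v)\prod_{j\in J}\sigma_j$ over $J\subseteq\{1,\dots,d\}$, and note that $|f_J|\le1$. The corresponding coefficient $H_J$ of $H$ is obtained from $f_J$ by applying $W_-^L$ in each coordinate in $J$ and $W_+^L$ in each other coordinate.

For $J\ne\emptyset$, apply (5) in one coordinate of $J$ with the others held fixed. The remaining operators are contractions, so $\|H_J\|^2\le2^{-L}+2\gamma$. Therefore

$$\|H-\bar H\|^2=\sum_{J\ne\emptyset}\|H_J\|^2\le q\,(2^{-L}+2\gamma).$$

Substituting into (4) proves the lemma. ∎

### 5.3 Proof of Proposition 2

*Constants.* Let $\Delta=c+\eta-\rho c>0$. Choose $\varepsilon\in(0,1)$ so small that

$$(1-\varepsilon)(c+\eta-\varepsilon-\Delta/2)>(1+\varepsilon)\big(\rho(c+\varepsilon)+\varepsilon\big). \tag{6}$$

By (3), we can choose $d$ and a set $Y\subseteq\{\pm1\}^d$ whose density $p$ satisfies $\varphi(p)-p\ge\eta-\varepsilon$. Then choose $L$ and $\gamma>0$ so that the bound in Lemma 4 is at most $\varepsilon$. None of these constants depends on $N$.

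Suppose the instance of Section 5.2 has a formulation of size $Z$ and accuracy $\rho$.

*A relaxation of Max-Cut.* For $\chi\in\{\pm1\}^V$, give resource $(l,v,\sigma)$ the *label* $(\chi(v_j)\sigma_j)_{j\le d}$. Let $S_\chi$ be the set of resources with label in $Y$. The signs are uniform under $\mu$, so $\mu(S_\chi)=p$ for every $\chi$ and every graph. Apply Lemma 3 to the policies that Lemma 2(i) provides for the sets $S_\chi$. This gives $P$ and $\ell'$.

Call a function of $\chi$ *local* if it depends on at most $kd(L+1)$ coordinates. Let $\mathcal E$ be the set of linear functionals $\tilde{\mathbb E}$ on the span of the local functions such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\psi\ge0$ for every nonnegative local $\psi$. This is a Sherali–Adams polytope. It has $N^{O(1)}$ inequalities, since nonnegativity need only be imposed on indicators of partial assignments.

Both $\mathbf 1[i\in S_\chi]$ and $\varphi(h_g(S_\chi))$ are local. Let $P'$ consist of the pairs $(\tilde{\mathbb E},u)\in\mathcal E\times P$ satisfying

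$$
\begin{aligned}
\sum_{g\text{ early for }i}\ell'_g(u)&\ge(1-\varepsilon)\big(c-\tilde{\mathbb E}\,\mathbf 1[i\in S_\chi]\big),&&\forall i\in M,\\
\ell'_g(u)&\ge(1-\varepsilon)\,\tilde{\mathbb E}\,\varphi(h_g(S_\chi)),&&\forall g\in\mathcal H .
\end{aligned} \tag{7}
$$

By Lemmas 2(i) and 3(i), evaluation at any $\chi$ extends to a point of $P'$. Hence $P'$, with objectives $\tilde{\mathbb E}\operatorname{cut}_G$, is a linear relaxation of Max-Cut. It has $O(Z^{3/2})+N^{O(1)}$ inequalities, and its value never exceeds 1.

*The gap of the relaxation.* Let $\operatorname{opt}(G)\le1/2+\gamma$, and take $(\tilde{\mathbb E},u)\in P'$. Fix one outcome of the $k$ runs that define $\nu$, and let $g$ be the resulting market.

A step across a cut edge flips both $\chi(v_j)$ and $\sigma_j$, so it preserves the label. If $\chi$ cuts every edge crossed by the runs, the $k$ endpoints therefore share a label. This common label takes each value in $\{\pm1\}^d$ once over the orbit, so $h_g(S_\chi)=p$. Since $\varphi(p)\le1$, every $\chi$ satisfies

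$$\varphi(h_g(S_\chi))-\varphi(p)+\#\{\text{steps that cross an uncut edge}\}\ge0 .$$

The left side is local, so we may apply $\tilde{\mathbb E}$ and then average over the runs. Each of the $kdL$ steps crosses an edge with probability $1/2$, and by stationarity that edge is uniform. Thus

$$\sum_g\nu_g\,\tilde{\mathbb E}\,\varphi(h_g(S_\chi))\ge\varphi(p)-\frac{kdL}{2}\big(1-\tilde{\mathbb E}\operatorname{cut}_G\big). \tag{8}$$

Suppose that $\tilde{\mathbb E}\operatorname{cut}_G\ge1-\Delta/(kdL)$, and let $w=w(\mu,\nu)$. Combining (7), (8), and $\mu(S_\chi)=p$ gives

$$\sum_gw_g\ell'_g(u)\ge(1-\varepsilon)\big(c-p+\varphi(p)-\Delta/2\big)\ge(1-\varepsilon)(c+\eta-\varepsilon-\Delta/2).$$

On the other hand, Lemmas 2(ii) and 4 give $U(w)\le\rho z^A(w)\le\rho(c+\varepsilon)$. By Lemma 3(ii), these two bounds contradict (6).

The relaxed value is therefore at most $1-\Delta/(kdL)$ whenever $\operatorname{opt}(G)\le1/2+\gamma$. Consequently the gap is at most

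$$\max\Big\{2-\frac{2\Delta}{kdL},\ \frac2{1+2\gamma}\Big\}<2 .$$

By Fact 1, $O(Z^{3/2})+N^{O(1)}\ge2^{N^{\beta_0}}$ for infinitely many $N$. Since $mnT=N^{O(1)}$, the proposition follows. ∎

## 6. A Matching Lower Bound on Computation

We now drop the requirement that the bound come from an SOCP. Let $\mathrm{IS}(a,\gamma)$ be the problem of distinguishing simple graphs that have an independent set of density at least $a$ ("yes") from those in which every independent set has density at most $\gamma$ ("no").

**Fact 2.** *For every sufficiently small $\gamma>0$:*

*(i) $\mathrm{IS}(1/2-\gamma,\gamma)$ is NP-hard (OpenAI 2026, explicit cover gap theorem). Khot and Regev (2008) proved this earlier under the Unique Games Conjecture.*

*(ii) $\mathrm{IS}(1/4,\gamma)$ is NP-hard, by the 2-to-2 games theorem (Khot et al. 2017, 2023, Dinur et al. 2018).*

We list (ii) separately so that the limiting case $\kappa\to\infty$ does not depend on a preprint.

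Let $\mathrm{Bound}(c,\kappa,\rho)$ be the following problem. Given a substitute instance with rational data, all capacities equal to $c$, and condition number at most $\kappa$, compute a number $U$ with $v^*\le U\le\rho z^A$. Bundles may have any size.

**Proposition 3.** *Fix an integer $c\ge1$.*

*(i) For every rational $\kappa>1$ and every $1\le\rho<\rho^*(c,\kappa)$, $\mathrm{IS}(1/2-\gamma,\gamma)$ reduces in polynomial time to $\mathrm{Bound}(c,\kappa,\rho)$ for all small $\gamma>0$.*

*(ii) For every $1\le\rho<1+1/c$, there is $\kappa$ such that $\mathrm{IS}(1/4,\gamma)$ reduces in polynomial time to $\mathrm{Bound}(c,\kappa,\rho)$ for all small $\gamma>0$.*

*In each case, the corresponding part of Fact 2 makes $\mathrm{Bound}(c,\kappa,\rho)$ NP-hard.*

The proof needs one combinatorial estimate. Let $[d]=\{1,\dots,d\}$. For $v\in V^d$ and $J\subseteq[d]$, let $\mathcal N_J(v)$ be the set of $v'\in V^d$ such that $v'_j$ is adjacent to $v_j$ for $j\in J$ and $v'_j=v_j$ otherwise.

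**Lemma 5.** *Suppose every independent set of $G$ has density at most $\gamma$. For any $S\subseteq V^d$, the set $E_J=\{v\notin S:\mathcal N_J(v)\subseteq S\}$ has density at most $d\gamma$.*

*Proof.* The set $E_\emptyset$ is empty. For $J\ne\emptyset$, fix the coordinates outside $J$. The resulting section of $E_J$ is independent in the $|J|$-fold tensor power of $G$, in which tuples are adjacent when they are adjacent in every coordinate. It therefore suffices to show that the maximum density of an independent set is subadditive under tensor products. We use a partition that appears in Zhu (2011).

Let $X$ be independent in $G_1\times G_2$. Let $X_1$ consist of the points $(a,b)\in X$ for which no neighbor $a'$ of $a$ has $(a',b)\in X$. For fixed $b$, the section of $X_1$ is independent in $G_1$.

For fixed $a$, the section of $X\setminus X_1$ is independent in $G_2$. Indeed, if it contained adjacent $b$ and $b'$, then $X$ would contain adjacent points $(a',b)$ and $(a,b')$. Adding the densities of the two parts proves subadditivity. ∎

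*Proof of Proposition 3.* Both reductions use reserve instances with $M=V^d$, $q=2^d$, and uniform $\mu$ and $\nu$. The price levels are positive and can be absorbed into the matrices $B_g$. For fixed $d$, the instances can be built in polynomial time.

(i) Choose $\varepsilon$ with $(1-\varepsilon)(c+\eta-2\varepsilon)>\rho(c+\varepsilon)$. Choose $d$ and a multiple $p\in[0,1]$ of $1/q$ with $\varphi(p)-p\ge\eta-\varepsilon$. Let $\gamma\le\varepsilon/(8q^2d)$.

Compute a maximal matching. The unmatched vertices are independent, so we answer "yes" if their density exceeds $\gamma$. Otherwise we delete them. The remaining graph has a perfect matching, and the two density thresholds become $1/2-2\gamma$ and $2\gamma$.

A *box* is a Cartesian product of $d$ matching edges. The boxes partition $V^d$ into sets of size $q$. For $v\in V^d$, let $\hat v$ be obtained by replacing each coordinate with its matching partner. Each box is a final market, with one product for each of its points $v$. The bundle of that product is $\mathcal N_{[d]}(\hat v)$.

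In the yes case, let $V_0$ be an independent set of density at least $1/2-2\gamma$. Call a box *good* if all of its $d$ edges meet $V_0$. At least a fraction $1-4d\gamma$ of the boxes are good. Define

$$\operatorname{rank}(v)=\sum_{j=1}^d2^{j-1}\,\mathbf 1[v_j\in V_0],\qquad S=\{v:\operatorname{rank}(v)<pq\}.$$

Each rank from $0$ to $q-1$ occurs once in a good box, so $\mu(S)\le p+4d\gamma$.

Suppose $v$ lies in a good box. If $v_j\notin V_0$, then $\hat v_j\in V_0$, so no neighbor of $\hat v_j$ lies in $V_0$. Every resource in the bundle of $v$ thus has rank at most $\operatorname{rank}(v)$. Hence $h_g(S)\ge p$ for each good box, and

$$\Gamma\ge\varphi(p)-p-8d\gamma\ge\eta-2\varepsilon .$$

In the no case, fix any $S$, and suppose it contains the bundle of $v$. Let $v'$ be a point of the same box, and let $J$ be the set of coordinates in which $v'$ differs from $v$. Then $\mathcal N_J(v')\subseteq\mathcal N_{[d]}(\hat v)\subseteq S$, so $v'\in S\cup E_J$.

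A box with $h_g(S)>0$ therefore either lies in $S$ or meets $\bigcup_JE_J$. Boxes of the first kind have total weight at most $\mu(S)$. By Lemma 5, the union has density at most $2qd\gamma$, so boxes of the second kind have total weight at most $2q^2d\gamma$. Thus $\Gamma\le\varepsilon$.

By Lemma 2, $U\ge(1-\varepsilon)(c+\eta-2\varepsilon)$ in the yes case and $U\le\rho(c+\varepsilon)$ in the no case. The value $U$ distinguishes the two.

(ii) Choose $\varepsilon$ with $(1-\varepsilon)(c+1-2\varepsilon)>\rho(c+\varepsilon)$. Choose $d$ with $(7/8)^d\le\varepsilon$, and then an integer $\kappa>1$ with $\varphi(1/q)\ge1-\varepsilon$. Let $\gamma\le\varepsilon/(qd)$.

Add a vertex adjacent to all others, so that the bundles below are nonempty. The yes case retains an independent set $V_0$ of density at least $1/8$, and the no case retains its bound $\gamma$. For each $v\in V^d$, create a final market with the $q$ bundles $\mathcal N_J(v)$, $J\subseteq[d]$.

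In the yes case, take $S=(V\setminus V_0)^d$. For $J=\{j:v_j\in V_0\}$, we have $\mathcal N_J(v)\subseteq S$. Hence $\Gamma\ge\varphi(1/q)-(7/8)^d\ge1-2\varepsilon$.

In the no case, a market $v$ with a bundle inside $S$ has $v\in S\cup\bigcup_JE_J$. Lemma 5 gives $\Gamma\le qd\gamma\le\varepsilon$. Lemma 2 again separates the two cases. ∎

## 7. Conclusion

For linear demand satisfying Assumption 1, the best accuracy of a compact SOCP formulation is $\rho^*(c,\kappa)$. A small change to the SOCP of Ke et al. (2019) attains it. Exactness is lost for every $\kappa>1$. If $\kappa$ is unrestricted, no compact formulation improves the worst-case factor $1+1/c$ of the deterministic bound, and neither does any polynomial-time upper bound unless P = NP.

Three questions remain. Our instances have time-varying demand, and the threshold for stationary demand may be smaller. For substitutes with at most $k$ resources per product, our bounds match when $\kappa\le k$, but we do not determine the threshold for larger $\kappa$. Finally, Lemma 3 is specific to second order cones, so an unconditional version of Proposition 2 for semidefinite programs would need a different argument.

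## Appendix A. Substitute Instances Satisfy Assumption 1

We drop the market index. The matrix $B$ is a strictly diagonally dominant symmetric M-matrix. It is therefore positive definite, and all its principal submatrices have nonnegative inverses. In particular, $Q=B^{-1}$ and $b=Q\alpha\ge0$.

For $r\ge0$, we have $\mathbf 1^\top(\alpha-Br)\le\mathbf 1^\top\alpha$. Hence $\Lambda$ is compact, and total demand in a period is at most one.

Given $\lambda\ge0$, let $\lambda'$ maximize $R$ over the box $[0,\lambda]$. It suffices to show that the price vector $r=b-Q\lambda'$ is nonnegative. Let $J$ be the support of $\lambda'$, and let $O$ be its complement.

For $j\in J$, optimality gives $b_j-2(Q\lambda')_j\ge0$, so $r_j\ge b_j/2\ge0$. The equations $\lambda'_O=0$ then give

$$r_O=B_{OO}^{-1}(\alpha_O-B_{OJ}r_J)\ge0,$$

because $B_{OJ}\le0$. Thus $\lambda'\in\Lambda$. ∎

## Appendix B. Proof of Lemma 3

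A second order cone constraint splits into a chain of constraints of the form $\|(a,b)\|\le\tau$. A linear inequality is the special case $a=b=0$. Each such constraint says that

$$\begin{pmatrix}\tau+a&b\\ b&\tau-a\end{pmatrix}\succeq0. \tag{9}$$

After adding $O(Z)$ variables, we may therefore write $F=\{u:X_l(u)\succeq0,\ 1\le l\le Z'\}$. Here $1\le Z'=O(Z)$, and each $X_l$ is an affine map into the symmetric $2\times2$ matrices.

*Points for the policies.* The vector of expected market revenues of any policy lies in the closure of the convex set $\ell(F)-\mathbb R_+^{\mathcal G}$. Otherwise a separating hyperplane would have a normal $w\ge0$ with $U(w)<v^*(w)$.

Put $\ell'_g=\ell_g+\varepsilon/|\mathcal G|$. For each given policy, we can then choose a point of $F$ at which $\ell'$ dominates its revenue vector. Let $C\subseteq F$ be the convex hull of these finitely many points. Note that $\ell'\ge0$ on $C$.

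*Linear constraints for each cone.* Let $\bar u_l$ maximize $\det X_l$ over $C$. We construct linear constraints that hold on $C$ and imply

$$X_l(u)+\frac{\varepsilon}{Z'}X_l(\bar u_l)\succeq0. \tag{10}$$

Suppose first that the maximum is zero. The positive semidefinite matrices at the chosen points then have a singular average, and hence a common null vector. They are thus nonnegative multiples of a single positive semidefinite matrix of rank one. Requiring $X_l(u)$ to be such a multiple takes $O(1)$ linear inequalities and implies (10).

Otherwise, put $\hat X_l(u)=X_l(\bar u_l)^{-1/2}X_l(u)X_l(\bar u_l)^{-1/2}$. The first-order condition at $\bar u_l$ gives $\operatorname{tr}\hat X_l(u)\le2$ on $C$. Write $\hat X_l(u)$ as the matrix in (9), with $\tau,a,b$ affine in $u$. Let $R=\lceil4\sqrt{Z'/\varepsilon}\,\rceil$, and impose

$$0\le\tau\le1,\qquad a\cos\frac{2\pi j}{R}+b\sin\frac{2\pi j}{R}\le\tau,\quad j=1,\dots,R .$$

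These constraints hold on $C$, and they imply $\|(a,b)\|\le\tau\sec(\pi/R)$. The smallest eigenvalue of $\hat X_l(u)$ is then at least

$$1-\sec(\pi/R)\ge-10/R^2\ge-\varepsilon/Z',$$

which is (10).

*The polytope.* Let $P$ be defined by all of these constraints together with a box containing $C$. It has $O(Z^{3/2}\varepsilon^{-1/2})$ inequalities. It contains $C$, which proves (i).

For (ii), let $\bar u\in C$ be the average of the points $\bar u_l$. For $u\in P$, put $u'=(u+\varepsilon\bar u)/(1+\varepsilon)$. Since $X_l(\bar u)\succeq X_l(\bar u_l)/Z'$, inequality (10) shows that $u'\in F$. Because $\ell'(\bar u)\ge0$, every $w\in[0,1]^{\mathcal G}$ satisfies

$$w^\top\ell'(u)\le(1+\varepsilon)\,w^\top\ell'(u')\le(1+\varepsilon)\big(U(w)+\varepsilon\big).$$

This proves (ii). ∎
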